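# Dual-Client SPIR: Placing the Database at the Output of a Noiseless MAC

Claude

*Autonomous unpublished manuscript*

**Abstract.** In dual-source Symmetric Private Information Retrieval (SPIR), two servers control the inputs of a noiseless binary adder multiple-access channel (MAC) and a client observes the output. Retrieving one of $L$ files is then possible at no more than $1/(2(L-1))$ bits per channel use. We exchange the roles: a single server observes the output, and two clients control the inputs. All parties follow the protocol, none collude, and each client has a private noiseless link to the server. When one client retrieves a file and the other only helps, we prove that the capacity is
$$\frac{2+\log_2(2^{L-1}-1)}{2(L-1)}.$$
This equals $1$ for two files and exceeds $1/2$ for any number of files. When both clients retrieve files and the channel is used before the links, we give inner and outer bounds that meet on the axes and as both numbers of files grow. For the same order of communication and one retrieving client, we find the capacity of every MAC whose output and second input determine its first input. We also show that the $K$-input adder has capacity $1$ if and only if $L\le K$.

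## I. Introduction

Suppose that a client wants one of the $L$ files held by a server. The server must not find out which one, and the client must learn nothing about the others. This task is SPIR, or 1-out-of-$L$ oblivious transfer. With information-theoretic security it requires a resource beyond noiseless conversation, such as a noisy channel [2] or replicated servers with shared randomness [3].

Chou [1] proposed the noiseless binary adder MAC as such a resource. Two servers transmit, and the input of each acts as noise for the other. The converse of [1] states that servers with $L_1$ and $L_2$ files are limited to rates with
$$(L_1-1)R_1+(L_2-1)R_2\le \tfrac12. \tag{1}$$
The rates vanish for large databases, because the client's uncertainty about the inputs has to cover all the unselected files.

In this paper, we ask what the same channel achieves when the files are held by its *receiver*. This is the usual arrangement of an uplink, where several users reach one base station, and it needs only one server.

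We find that the rate no longer vanishes. Wherever the output equals $1$, flipping both inputs is invisible to the server. The server assigns to each file a random pattern of such flips. It then learns the inputs only after the pattern of the selected file has been applied, and derives one-time pads from the result. The patterns come from its own randomness, so each additional file brings fresh entropy. For the converse, we couple $L$ executions that look identical to the server, and we prove an entropy inequality for non-constant binary vectors.

*Related works:* The closest work is [1]. As in [1], the files are at the channel input in the results on noisy MACs [4], on broadcast channels with two receivers [5], [6], and on erasure channels. For erasure probability $\epsilon$, the capacity with $L$ files is $\min(\epsilon/(L-1),1-\epsilon)$ [2], [7]. Oblivious transfer of bits can be reversed [8], but this does not determine the capacity of a reversed channel.

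Feasibility in our setting follows from known ideas. The adder hides who sent which bit, so the clients can agree on a key of rate $1/2$ that is unknown to the server [9], [10]. One client can use this key to pass to the other one of $L$ pads chosen by the server, which is enough for SPIR [11], [12]. This gives rate $1/2$. We show that this rate is suboptimal for every $L$, by a factor of two when $L=2$, and optimal in the limit. Anonymous channels have also been used to reduce the communication of single-server private retrieval with many clients [10], [13], which is a different performance metric.

Section II defines the setting and Section III states the results. Sections IV and V contain the achievability and converse proofs for the binary adder. Section VI treats other channels, and Section VII concludes.

## II. Problem Statement

Notation: Logarithms are base two and $h$ is the binary entropy function. For $i\in\{1,2\}$, let $\bar i\triangleq 3-i$ and $\mathcal L_i\triangleq\{1,\dots,L_i\}$. Matrix products and $\oplus$ are over $\mathbb F_2$. We ignore rounding of lengths. Two distributions are *exponentially close* if their total variation distance is $2^{-\Omega(n)}$.

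The binary adder MAC maps $X_1,X_2\in\{0,1\}$ to the integer sum $Y\triangleq X_1+X_2$. All parties follow the protocol and no two collude.

**Definition 1.** An $(n,L_1,L_2,2^{nR_1},2^{nR_2})$ dual-client SPIR protocol involves the following independent finite random variables:

- for $i\in\{1,2\}$ and $l\in\mathcal L_i$, a file $F_{i,l}$ stored at the server and uniform over $\{0,1\}^{nR_i}$;
- the selection $Z_i$ of Client $i$, uniform over $\mathcal L_i$;
- local randomness $U_0$ at the server and $U_i$ at Client $i$.

It has two phases.

- Client $i$ transmits $X_i^n$, a function of $(Z_i,U_i)$, and the server observes $Y^n$.
- The server exchanges finitely many messages with the clients, on a fixed schedule, over two private noiseless links. Each message is a function of what its sender knows at that time.

Let $\mathbf A_i$ be the transcript of the link to Client $i$, and let $\mathbf F$ denote all the files. The views are
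$$V_0\triangleq(\mathbf F,U_0,Y^n,\mathbf A_1,\mathbf A_2),\qquad V_i\triangleq(Z_i,U_i,X_i^n,\mathbf A_i).$$
Client $i$ computes an estimate $\hat F_i$ from $V_i$.

**Definition 2.** A pair $(R_1,R_2)$ is achievable if some sequence of protocols satisfies, for $i\in\{1,2\}$ and $n\to\infty$,
$$\mathbb P[\hat F_i\ne F_{i,Z_i}]\to0, \tag{2}$$
$$I(V_0;Z_1Z_2)\to0, \tag{3}$$
$$I\big(V_i;F_{i,\mathcal L_i\setminus\{Z_i\}}\,F_{\bar i,\mathcal L_{\bar i}}\,Z_{\bar i}\big)\to0. \tag{4}$$
The closure of the set of achievable pairs is $\mathcal C(L_1,L_2)$. The *single-client capacity* with $L$ files is the supremum of the $R$ such that $(R,0)$ is achievable with $(L_1,L_2)=(L,1)$. In that case Client 2 retrieves nothing and is called a *helper*.

Condition (3) hides the two selections jointly from the server. Condition (4) hides from each client the files it did not select and the other client's selection.

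The order of the two phases is that of [1]. Theorem 1 also covers *interleaved* protocols, in which messages may precede any channel use and each input may depend on its sender's current view. The other theorems concern Definition 1 only.

Our links are private, whereas [1] describes a public channel. The mutual privacy of the servers in [1, Algorithm 1] also needs private links. On each index set announced there, $X_2^n$ equals $X_1^n$ or its complement, so a server that overhears the sets knows the other's pads up to one bit. The remark at the end of Section V separates the effect of private links from that of exchanging the roles.

## III. Main Results

For $L\ge2$, define
$$C_L\triangleq\frac{2+\log(2^{L-1}-1)}{2(L-1)}=\frac12+\frac{2+\log(1-2^{1-L})}{2(L-1)}>\frac12 .$$

**Theorem 1.** *The single-client capacity of the binary adder MAC with $L\ge 2$ files is $C_L$. It remains $C_L$ if interleaved protocols are allowed.*

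**Theorem 2.** *Let $L_1,L_2\ge2$ and $N\triangleq L_1+L_2-1$. The region $\mathcal C(L_1,L_2)$ contains $(C_{L_1},0)$, $(0,C_{L_2})$, and all nonnegative pairs with*
$$R_1\le C_N,\qquad R_2\le C_N,\qquad R_1+R_2\le 2C_N-\tfrac12. \tag{5}$$
*Every pair in $\mathcal C(L_1,L_2)$ satisfies $R_1\le C_{L_1}$, $R_2\le C_{L_2}$, and*
$$R_1+R_2\le\frac12+\sum_{i=1}^2\min\Big(\frac12,\frac1{L_i-1}\Big). \tag{6}$$

*Proof.* For both theorems, see Section IV for achievability and Section V for the converse. ∎

**Corollary 1.** *As $\min(L_1,L_2)\to\infty$, the region $\mathcal C(L_1,L_2)$ converges to the triangle $R_1+R_2\le1/2$. For $L_1=L_2=L$, the sum rate in (5) exceeds that of time sharing between optimal single-client protocols by $\log(1+2^{1-L})/(2(L-1))$.*

The table gives values for $L_1=L_2=L$.

| $L$ | 2 | 3 | 4 | 10 | $\infty$ |
|---|---|---|---|---|---|
| Files at the inputs, sum-rate bound (1) | 0.5 | 0.25 | 0.167 | 0.056 | 0 |
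| Files at the output, single-client capacity | 1 | 0.896 | 0.801 | 0.611 | 0.5 |
| Two clients, achievable sum rate (5) | 1.292 | 0.977 | 0.830 | 0.611 | 0.5 |
| Two clients, outer bound (6) | 1.5 | 1.5 | 1.167 | 0.722 | 0.5 |

The definitions extend directly to other channels and to several helpers. Each helper has its own private link and must learn nothing about $(\mathbf F,Z_1)$.

**Theorem 3.** *Consider a memoryless two-input MAC with finite alphabets in which $X_1$ is determined by $(X_2,Y)$. Its single-client capacity with $L\ge2$ files is*
$$\max\ \frac{H(X^{(2)}\cdots X^{(L)}\mid X^{(1)})}{L-1}. \tag{7}$$
*The maximum is over input laws $p_{X_1}p_{X_2}$ and over laws of $(Y,X^{(1)},\dots,X^{(L)})$ that are invariant under permutations of the $X^{(l)}$ and in which $(X^{(1)},Y)$ has the law of $(X_1,Y)$.*

This covers addition of two inputs in any group. For example, the modulo-$q$ adder has capacity $\log q$ for every $L$.

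**Theorem 4.** *Let $K,L\ge2$. For the binary adder $Y=X_1+\dots+X_K$ with $K-1$ helpers, the single-client capacity with $L$ files equals $1$ if $L\le K$ and is less than $1$ if $L>K$.*

*Proof.* Theorems 3 and 4 are proved in Section VI. ∎

## IV. Achievability Part of Theorems 1 and 2

One scheme proves both results. Let $L_1\ge2$ and $L_2\ge1$, and set $k_i\triangleq L_i-1$ and $k\triangleq k_1+k_2$. We show that $(R_1,R_2)$ is achievable whenever there are $r_1,r_2>0$ with
$$r_1+r_2>\tfrac12,\qquad R_i+r_i<C_{k+1}\quad(i=1,2). \tag{8}$$
In this section, $X_i$ and $Y$ denote column vectors of length $n$.

### A. Coding scheme

---

**Algorithm 1** Dual-client SPIR

1. The clients transmit independent uniform vectors $X_1,X_2$. The server forms $\mathcal B\triangleq\{t:Y_t=1\}$.
2. The server draws $D\in\mathbb F_2^{n\times k}$ with independent rows. Row $t$ is zero if $t\notin\mathcal B$, and uniform over the nonzero vectors if $t\in\mathcal B$. Write $D=[D_1\ D_2]$, where $D_i$ has columns $d_{i,1},\dots,d_{i,k_i}$, and set $d_{i,L_i}\triangleq0$.
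3. For each $i$, the server draws matrices $G_i$ and $P_i$ with $nR_i$ and $nr_i$ rows. The rows are independent and uniform over $\{g\in\mathbb F_2^n:gD_{\bar i}=0\}$. It sends $(G_i,P_i,P_iD_i)$ to Client $i$.
4. Client $i$ replies with $Q_i\triangleq P_iX_i\oplus P_id_{i,Z_i}$.
5. The server finds the lexicographically first pair of binary vectors with $\tilde X_1+\tilde X_2=Y$ and $P_i\tilde X_i=Q_i$ for both $i$. It sends to Client $i$
$$M_{i,l}\triangleq F_{i,l}\oplus G_i(\tilde X_i\oplus d_{i,l}),\qquad l\in\mathcal L_i.$$
6. Client $i$ outputs $M_{i,Z_i}\oplus G_iX_i$.

---

**Example 1.** Let $(L_1,L_2)=(2,1)$. Then $d_{1,1}=X_1\oplus X_2$. With high probability the server recovers $(X_2,X_1)$ if $Z_1=1$ and $(X_1,X_2)$ if $Z_1=2$. It thus learns both transmitted words, but not who sent which. The selected file is padded with $G_1X_1$ and the other with $G_1X_2$, so the rate can approach $1$.

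### B. Analysis

Define $\Delta\triangleq d_{1,Z_1}\oplus d_{2,Z_2}$ and $X_i'\triangleq X_i\oplus\Delta$. Since $\Delta$ is supported in $\mathcal B$ and $P_iD_{\bar i}=0$,
$$X_1'+X_2'=Y,\qquad Q_i=P_iX_i'. \tag{9}$$

*1) Reliability:* By (9), $(X_1',X_2')$ solves the equations of Line 5. Any other solution is $(X_1'\oplus w,X_2'\oplus w)$, where $w\neq0$ is supported in $\mathcal B$ and $P_1w=P_2w=0$.

A fixed nonzero combination of the columns of $D$ has independent entries, each equal to $1$ with probability at least $1/4$. Hence $D$ has rank $k$ except with probability at most $2^k(3/4)^n$. In that case the column spans of $D_1$ and $D_2$ meet only in $0$. For $w$ outside the span of $D_{\bar i}$, we have $\mathbb P[P_iw=0\mid D]=2^{-nr_i}$. Given such a $D$, a second solution therefore exists with probability at most
$$2^{|\mathcal B|-n(r_1+r_2)}+2^{k+1-n\min(r_1,r_2)}.$$
By (8) and Hoeffding's inequality for $|\mathcal B|$, we have $\tilde X_i=X_i'$ except with probability $2^{-\Omega(n)}$. When this holds, $G_iD_{\bar i}=0$ gives
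$$M_{i,l}=F_{i,l}\oplus G_iX_i\oplus G_i(d_{i,l}\oplus d_{i,Z_i}). \tag{10}$$
Taking $l=Z_i$ proves (2).

*2) Privacy of the selections:* Fix $(\mathbf F,U_0,Y,Z_1,Z_2)$, which fixes $\Delta$. Then $(X_1,X_2)$ is uniform over the pairs with sum $Y$, and so is $(X_1',X_2')$. Also, $(\mathbf F,U_0,Y)$ is independent of $(Z_1,Z_2)$. Hence $(\mathbf F,U_0,Y,X_1',X_2')$ is independent of $(Z_1,Z_2)$. By (9) it determines $V_0$, so $I(V_0;Z_1Z_2)=0$.

*3) Privacy with respect to the clients:* We use two lemmas. The first is a leftover hash lemma for a hash function that depends on the source.

**Lemma 1.** *Let $\Gamma_i$ be the matrix obtained by stacking $G_i$ and $P_i$. Under (8), $(\Gamma_i,\Gamma_iD_i)$ is exponentially close to a pair of independent uniform matrices.*

*Proof.* See Appendix A. ∎

**Lemma 2.** *If $S,S'$ take values in $\mathcal S$ and $\mathbb P[(S,T)\ne(S',T')]=\delta$, then*
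$$|H(S|T)-H(S'|T')|\le h(\delta)+\delta\log|\mathcal S|.$$
*The same holds if the two laws are at total variation distance $\delta$.*

*Proof.* Let $\mathcal E$ be the event of equality. Then $H(S|T)\le h(\delta)+\delta\log|\mathcal S|+\mathbb P[\mathcal E]H(S'|T',\mathcal E)$, and the last term is at most $H(S'|T')$. Exchange the two pairs for the other direction, and use a maximal coupling for the second claim. ∎

The set $\mathcal B$ is the support of $X_1\oplus X_2$, which is independent of $X_i$. Hence $(\Gamma_i,\Gamma_iD_i)$ is independent of $(X_i,Z_1,Z_2,\mathbf F)$.

Modify Client $i$'s view in two steps. First define $M_{i,l}$ by (10), and then replace $(\Gamma_i,\Gamma_iD_i)$ by independent uniform matrices. Each step changes the joint law of the view and $(Z_1,Z_2,\mathbf F)$ by $2^{-\Omega(n)}$.

For each value of $Z_i$, the $k_i$ vectors $G_i(d_{i,l}\oplus d_{i,Z_i})$ with $l\ne Z_i$ are an invertible linear function of $G_iD_i$. After the modification they are therefore uniform and independent of $(\Gamma_i,P_iD_i,X_i,Z_1,Z_2,\mathbf F)$. They are one-time pads for the unselected files, and $F_{\bar i,\mathcal L_{\bar i}}$ and $Z_{\bar i}$ do not enter the modified view. The mutual information in (4) is thus zero for the modified view. Its second argument has $O(n)$ bits, so Lemma 2 gives (4) for the actual view.

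*4) Rates:* Eliminating $r_1,r_2$ from (8) and taking the closure gives (5). For $(L_1,L_2)=(L,1)$ and $R_2=0$, take $r_2=1/2<C_L$ and $r_1$ small. This achieves every $R_1<C_L$. The two axis points of Theorem 2 follow by letting one client ignore its selection and act as a helper.

## V. Converse Part of Theorems 1 and 2

Consider a sequence of protocols satisfying (2)–(4). In Sections V-A and V-B they may be interleaved.

### A. Coupling the executions

The two lemmas of this subsection hold for any memoryless MAC and any number of clients.

**Lemma 3.** *At any stage of the protocol, $(Z_i,U_i)$ is conditionally independent of the other parties' current views, given Client $i$'s inputs and transcript so far.*

*Proof.* Given values of the inputs, outputs and transcripts occur exactly when each party's actions agree with what that party has received, and the channel produces the given outputs. The joint law therefore has the form
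$$\phi_0(\mathbf f,u_0,y,a_1,a_2)\,\phi_1(z_1,u_1,x_1,a_1)\,\phi_2(z_2,u_2,x_2,a_2)\prod_t p(y_t|x_{1,t},x_{2,t}).$$
The pair $(z_i,u_i)$ appears only in $\phi_i$. Further clients add further factors of the same kind. ∎

By Lemma 3, knowing $U_i$ does not help to estimate a file once $(X_i^n,\mathbf A_i)$ is known. So (2) yields functions $\psi_{i,l}$ such that
$$\mathbb P[\psi_{i,l}(X_i^n,\mathbf A_i)\ne F_{i,l}\mid Z_i=l]\to0. \tag{11}$$

Write $L\triangleq L_1$. By (3) and Pinsker's inequality, the law of $V_0$ given $Z_1=l$ is within $o(1)$ of the law of $V_0$. Couple each of these laws maximally with one common copy of $V_0$, and complete each to a full execution. This gives $L$ executions, marked by superscripts, with two properties:

- execution $l$ has exactly the law of the protocol given $Z_1=l$;
- the event $\mathcal E\triangleq\{V_0^{(1)}=\dots=V_0^{(L)}\}$ has probability $1-\delta$, where $\delta\to0$.

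Let $X_t^{(l)}$ be Client 1's input at time $t$ in execution $l$, and let $X^{(l),n}$ be its whole input word. Define $\mathbf X_t\triangleq(X_t^{(l)})_{l\le L}$ and $\bar{\mathbf A}\triangleq(\mathbf A_1^{(l)})_{l\le L}$. Let $T_t^{(l)}$ consist of Client 1's inputs and transcript before channel use $t$ in execution $l$, and let $\mathbf T_t\triangleq(T_t^{(l)})_{l\le L}$.

**Lemma 4.** *We have*
$$(L-1)nR_1\le\sum_{t=1}^n\frac1L\sum_{l=1}^LH(\mathbf X_t\mid X_t^{(l)}\mathbf T_t)+o(n).$$

*Proof.* For each $l$,
$$\begin{aligned}
(L-1)nR_1&\overset{(a)}\le H\big(F^{(l)}_{1,\mathcal L_1\setminus\{l\}}\mid X^{(l),n}\mathbf A_1^{(l)}\big)+o(n)\\
&\overset{(b)}\le H\big(F^{(l)}_{1,\mathcal L_1\setminus\{l\}}\mid X^{(l),n}\bar{\mathbf A}\big)+o(n)\\
&\overset{(c)}\le H\big(\mathbf X_1\cdots\mathbf X_n\mid X^{(l),n}\bar{\mathbf A}\big)+o(n)\\
&\overset{(d)}\le\sum_{t=1}^nH(\mathbf X_t\mid X_t^{(l)}\mathbf T_t)+o(n),
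\end{aligned}$$
where

- (a) follows from (4);
- (b) follows from Lemma 2, since the transcripts agree on $\mathcal E$;
- (c) is Fano's inequality: the files agree on $\mathcal E$, so by (11), $F^{(l)}_{1,j}=\psi_{1,j}(X^{(j),n},\mathbf A_1^{(j)})$ for all $j$ with probability $1-o(1)$;
- (d) follows from the chain rule, since $\mathbf T_t$ is a function of $(\mathbf X_1,\dots,\mathbf X_{t-1},\bar{\mathbf A})$.

Averaging over $l$ completes the proof. ∎

### B. Individual rates

On $\mathcal E$, the entries of $\mathbf X_t$ can differ only if the output is $1$. The clients can make this output more likely by biasing their inputs in opposite directions. The next two lemmas show that the bias costs more than it gains.

**Lemma 5.** *If $X_1,X_2$ are independent bits and $Y=X_1+X_2$, then*
$$H(X_1|Y)\le\min\big(\mathbb P[Y=1],\mathbb P[Y\ne1]\big).$$

*Proof.* Let $p_{ab}\triangleq\mathbb P[X_1=a,X_2=b]$. Then
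$$H(X_1|Y)=(p_{01}+p_{10})\,h\Big(\frac{p_{01}}{p_{01}+p_{10}}\Big)\le\mathbb P[Y=1].$$
By the inequality $h(x)\le2\sqrt{x(1-x)}$ [14] and independence, the same expression is at most $2\sqrt{p_{01}p_{10}}=2\sqrt{p_{00}p_{11}}\le p_{00}+p_{11}$. ∎

This sharpens the bound $H(X_1|Y)\le1/2$ of [1].

**Lemma 6.** *Let $L\ge2$ and $\mu\triangleq\log(2^{L-1}-1)$. Let $\mathbf S=(S_1,\dots,S_L)$ be a random binary vector that is never all-zero or all-one, and let $\bar h\triangleq\frac1L\sum_lH(S_l)$. Then*
$$H(\mathbf S)-\bar h\le\frac\mu2(1+\bar h).$$

*Proof.* See Appendix B. ∎

Fix $t$ and omit it from the notation. Let $\mathcal N$ be the event that $\mathcal E$ occurs and the entries of $\mathbf X$ are not all equal. Define
$$\beta\triangleq\mathbb P[\mathcal N],\qquad \bar h\triangleq\frac1L\sum_lH(X^{(l)}\mid\mathbf T,\mathcal N),$$
where entropies conditioned on a null event are zero. On $\mathcal N$, every $Y^{(l)}$ equals $1$. By Lemma 3, the two inputs in execution $l$ are conditionally independent given $T^{(l)}$. Lemma 5 then gives
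$$\beta H(X^{(l)}\mid\mathbf T,\mathcal N)\le H(X^{(l)}\mid T^{(l)}Y^{(l)})\le\mathbb P[Y^{(l)}\ne1]\le1-\beta. \tag{12}$$
Consequently,
$$\begin{aligned}
\frac1L\sum_lH(\mathbf X\mid X^{(l)}\mathbf T)&\overset{(a)}\le h(\delta)+\delta L+h(\beta)+\beta\big(H(\mathbf X\mid\mathbf T,\mathcal N)-\bar h\big)\\
&\overset{(b)}\le h(\delta)+\delta L+1+\frac\mu2(\beta+\beta\bar h)\\
&\overset{(c)}\le h(\delta)+\delta L+1+\frac\mu2,
\end{aligned}$$
where

- (a) follows by revealing the indicators of $\mathcal E$ and $\mathcal N$, since $X^{(l)}$ determines $\mathbf X$ on $\mathcal E\setminus\mathcal N$;
- (b) applies Lemma 6 for each value of $\mathbf T$;
- (c) uses $\beta\bar h\le1-\beta$, which is the average of (12) over $l$.

Lemma 4 now gives $(L-1)R_1\le1+\mu/2$, that is, $R_1\le C_L$. This completes Theorem 1. By symmetry, it also gives both individual bounds of Theorem 2.

### C. Sum rate

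Here the protocols follow Definition 1. Choose $e_1,e_2\in\{0,1\}$. Let $S_i\triangleq Y^n$ if $e_i=1$, and let $S_i$ be constant if $e_i=0$. Define $\eta_{i,l}\triangleq H(F_{i,l}\mid\mathbf A_iS_i)$. By (3) and Lemma 2, conditioning on a value of $Z_i$ changes $\eta_{i,l}$ by $o(n)$.

**Step 1.** For every $l\in\mathcal L_i$,
$$\begin{aligned}
\sum_{j\ne l}\eta_{i,j}&\ge H(F_{i,\mathcal L_i\setminus\{l\}}\mid X_i^n\mathbf A_iS_i,Z_i=l)-o(n)\\
&\ge(L_i-1)nR_i-e_in-o(n).
\end{aligned}$$
The second line uses (4) and the fact that $S_i$ takes at most $2^{e_in}$ values given $X_i^n$. Next, by (11) and Fano's inequality,
$$I(X_i^n;V_0\mid\mathbf A_iS_i)\ge I(X_i^n;V_0\mid\mathbf A_iS_iZ_i)-\log L_i\ge\frac1{L_i}\sum_l\eta_{i,l}-o(n).$$
Averaging the first bound over $l$ and combining it with the second gives
$$nR_i\le I(X_i^n;V_0\mid\mathbf A_iS_i)+\frac{e_in}{L_i-1}+o(n). \tag{13}$$

**Step 2.** We use a monotonicity argument of the kind familiar from secret-key agreement [15]. At each stage of the second phase, evaluate
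$$\Phi\triangleq H(X_1^n\mid\mathbf A_1S_1)+H(X_2^n\mid\mathbf A_2S_2)-H(X_1^nX_2^n\mid V_0)$$
with the current transcripts and view. Given $V_0$, either input word determines the other. The final value of $\Phi$ is therefore at least $\sum_iI(X_i^n;V_0\mid\mathbf A_iS_i)$.

A message from the server leaves the last term unchanged, so it cannot increase $\Phi$. A message $M$ from Client $i$ changes $\Phi$ by
$$I(M;X_i^n\mid V_0)-I(M;X_i^n\mid\mathbf A_iS_i)=H(M\mid V_0)-H(M\mid\mathbf A_iS_i)\le0.$$
The equality holds because Lemma 3 gives $H(M\mid X_i^nV_0)=H(M\mid X_i^n\mathbf A_iS_i)$.

**Step 3.** Before the first message, the value of $\Phi$ is

- $H(X_1^n|Y^n)\le n/2$ if $e_1=e_2=1$, by Lemma 5;
- $H(X_i^n)\le n$ if $e_i=0$ and $e_{\bar i}=1$;
- $H(Y^n)\le3n/2$ if $e_1=e_2=0$, because a sum of two independent bits has entropy at most $3/2$.

In each case it is at most $n(3-e_1-e_2)/2$. Summing (13) over $i$ yields
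$$R_1+R_2\le\frac12+\sum_{i=1}^2\Big(\frac{1-e_i}2+\frac{e_i}{L_i-1}\Big).$$
Minimizing over $e_1,e_2$ proves (6).

**Remark.** For two-phase protocols, a non-vanishing rate needs both the exchange of roles and the private links.

Suppose first that the links are private but Transmitter 1 holds the files. The factorization in Lemma 3 shows that $(X_1^n,\mathbf A_1)$ determines the selected file with high probability. By privacy of the selection, it then determines every file. Hence $(L-1)nR\le H(X_1^n|Y^n)+o(n)\le n/2+o(n)$, as in (1).

Suppose instead that the receiver holds the files but all messages are public. The same argument shows that $Y^n$ and the transcript determine every file. Hence $(L-1)nR\le H(Y^n|X_1^n)+o(n)\le n+o(n)$.

## VI. Proofs of Theorems 3 and 4

We use two known results.

- *Han's inequality* [16]. If the law of $(S_1,\dots,S_k,T)$ is invariant under permutations of the $S_l$, then $H(S_1\cdots S_j|T)\ge\frac jkH(S_1\cdots S_k|T)$ for $j\le k$.
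- *Distributed leftover hashing* [17], see also [4, Lemmas 2 and 3]. Take $n$ independent copies of finite variables $(S_1,\dots,S_k,T)$. Let $g_1,\dots,g_k$ be independent uniformly random maps, where $g_l$ outputs $n\rho_l$ bits. Suppose that $\sum_{l\in\mathcal S}\rho_l<H((S_l)_{l\in\mathcal S}|T)$ for every nonempty $\mathcal S$. Then $(g_l(S_l^n))_{l\le k}$ is exponentially close to being uniform and independent of $(T^n,g_1,\dots,g_k)$.

### A. Converse part of Theorem 3

We show that (7) is an upper bound for every finite memoryless MAC and any number of helpers, with the maximum taken over independent inputs.

By Lemma 4, for each $n$ there is a time $t$ with
$$(L-1)R_1\le\frac1L\sum_lH(\mathbf X_t\mid X_t^{(l)})+o(1).$$
The helpers' inputs at time $t$ are independent of each other and of $(X_{1,t},Z_1)$. Pass to a subsequence along which the joint law of all time-$t$ inputs and outputs of the $L$ executions converges.

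In the limit, the $L$ outputs are a single variable $Y$. Each $(X^{(l)},Y)$ is an input-output pair for some input law $p_l$, and the helpers' laws are the same for every $l$. Now permute the $X^{(l)}$ uniformly at random. The result is admissible in (7) with $p_{X_1}=\frac1L\sum_lp_l$. By concavity of conditional entropy, its value is at least $R_1$.

### B. Achievability part of Theorem 3

Fix an admissible law, and take $R,\epsilon>0$ with $R+\epsilon$ below its value. Indices are taken modulo $L$.

---

**Algorithm 2** Single-client SPIR with decoys

1. The clients transmit i.i.d. inputs with laws $p_{X_1}$ and $p_{X_2}$. The server forwards $Y^n$ to Client 2, which computes $X_1^n$.
2. Client 2 draws a uniform index $J$ and sets $X^{(J),n}\triangleq X_1^n$. It draws the other $L-1$ words letter by letter from their conditional law given $(X^{(J)},Y)$. It sends the list of $L$ words to the server.
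3. The server draws independent uniformly random maps $g_l=(g_l',g_l'')$, whose two parts output $n\epsilon$ and $nR$ bits. It sends the maps and the tags $g_l'(X^{(l),n})$ to Client 1.
4. Client 1 takes the first $\hat J$ whose tag equals $g'_{\hat J}(X_1^n)$ and, as in [11], replies with the shift $\Theta\triangleq Z_1-\hat J$.
5. The server sends $F_{1,l+\Theta}\oplus g_l''(X^{(l),n})$ for every $l$. Client 1 decrypts entry $\hat J$ with $g''_{\hat J}(X_1^n)$.

---

Condition on $J$. By Han's inequality, leftover hashing applies to the $L-1$ decoy words, with $T=X^{(J)}$ and $\rho_l=R+\epsilon$. Their tags and pads are thus exponentially close to being uniform and independent of $X_1^n$ and the maps.

It follows that $\hat J=J$ except with probability $2^{-\Omega(n)}$, which gives (2). When $\hat J=J$, the unselected files receive the decoys' pads, so Lemma 2 gives (4) for Client 1. Client 2's view is independent of $(\mathbf F,Z_1)$.

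By permutation invariance, $J$ is independent of the list and $Y^n$ together. So $Z_1-J$ is uniform and independent of $Z_1$ and everything the server knew before Line 4. Lemma 2 then gives (3).

### C. Proof of Theorem 4

*1) Converse:* The bound (7) is at most $1$, and its maximum is attained. If it equals $1$, then $X^{(2)},\dots,X^{(L)}$ are independent uniform bits given $X^{(1)}$. By permutation invariance, all $L$ bits are then independent and uniform. Their mean $\bar X$ satisfies
$$\frac1{16}=\mathrm{Cov}(X_1,Y)^2=\mathrm{Cov}(\bar X,Y)^2\le\mathrm{Var}(\bar X)\,\mathrm{Var}(Y)\le\frac1{4L}\cdot\frac K4 .$$
Hence $L\le K$.

*2) Achievability:* Extra helpers can send zeros, so assume $K=L$. Use uniform inputs, and give $(Y,X^{(1)},\dots,X^{(L)})$ the law of $(Y,X_1,\dots,X_K)$. Its value in (7) is $1$. Algorithm 2 applies provided that Client 2 learns $X_1^n$ while the server's additional observations are exponentially close to being independent of $(X_1^n,Y^n)$.

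For $3\le j\le K$, define
$$\rho_j\triangleq H(X_j\mid X_2X_3\cdots X_{j-1}Y)=H(X_j\mid X_1X_3\cdots X_{j-1}Y)>0,$$
where the equality holds by symmetry. Take $\epsilon<\min_j\rho_j$.

In $5n\epsilon$ additional channel uses, Clients 2 and $j$ send uniform bits and all others send zeros. The server later tells these two clients where the output was $1$. Except with probability $2^{-\Omega(n)}$, this gives them $2n\epsilon$ key bits unknown to the server [9].

Client $j$ then sends to Client 2, through the server, a uniformly random map of rate $\rho_j+\epsilon$ and its value at $X_j^n$. The last $2n\epsilon$ bits of the value are encrypted with the key. By Slepian–Wolf decoding, Client 2 recovers $X_3^n,\dots,X_K^n$ in turn, and hence $X_1^n$, with error probability $2^{-\Omega(n)}$.

The unencrypted part has rate $\rho_j-\epsilon$. By leftover hashing, it is exponentially close to being uniform and independent of $(X_1^n,X_3^n,\dots,X_{j-1}^n,Y^n)$ and the maps. Applying this for each $j$ gives the required independence. The helpers' views are independent of $(\mathbf F,Z_1)$, and Client 1 sees none of these messages. Letting $\epsilon\to0$ gives rate $1$.

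## VII. Concluding Remarks

With private links, moving the files to the output of the binary adder MAC replaces a rate of order $1/L$ by a single-client capacity that is always above $1/2$. It also removes the need for a second server.

Several questions are left open. For two retrieving clients and finitely many files, the sum-rate bounds (5) and (6) do not meet, and our proof of (6) does not cover interleaved protocols. For $K\ge3$ transmitters and $L>K$ files, we have not determined the capacity. We have also not considered parties that deviate from the protocol.

## Appendix A: Proof of Lemma 1

By symmetry, take $i=1$. Write $\Gamma\triangleq\Gamma_1$, $m\triangleq n(R_1+r_1)$, and choose $c$ with $R_1+r_1<c<C_{k+1}$.

The rows of $D$ are i.i.d. Each is zero with probability $1/2$ and is otherwise a uniform nonzero vector. A row therefore has entropy $1+\frac12\log(2^k-1)=kC_{k+1}$, and its law is invariant under invertible linear maps. If $S\in\mathbb F_2^{k\times j}$ has rank $j$, a row of $DS$ is thus distributed as $j$ entries of a row of $D$. By Han's inequality, its entropy is at least $jC_{k+1}$.

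Call a value $d$ of $D$ *regular* if it has rank $k$ and
$$\mathbb P[DS=dS]\le2^{-njc}$$
for every $j\ge1$ and every $S\in\mathbb F_2^{k\times j}$ of rank $j$. There are finitely many such $S$. By Hoeffding's inequality and the rank bound of Section IV-B, $D$ is regular except with probability $2^{-\Omega(n)}$.

Let $q(\gamma,s)\triangleq\mathbb P[\Gamma=\gamma,\Gamma D_1=s,D\text{ regular}]$. Then
$$q(\gamma,s)=2^{-m(n-k_2)}\,\mathbb P[D\text{ regular},\ \gamma D_1=s,\ \gamma D_2=0].$$
Let $D'$ be an independent copy of $D$. Let $\mathcal K\subseteq\mathbb F_2^{k_1+2k_2}$ be the kernel of the matrix $[D_1\oplus D_1'\ \ D_2\ \ D_2']$. The number of $\gamma$ that annihilate this matrix is $2^{m(n-k_1-2k_2+\dim\mathcal K)}$. Therefore
$$2^{m(n+k_1)}\sum_{\gamma,s}q(\gamma,s)^2=\mathbb E\big[2^{m\dim\mathcal K}\,\mathbb 1\{D,D'\text{ regular}\}\big]. \tag{14}$$

Fix a subspace $\mathcal K_0$ of dimension $j\ge1$ that occurs as $\mathcal K$ for some regular pair, and fix a basis $(u_a,v_a,v_a')_{a\le j}$ of it. Let $S$ have columns $(u_a,v_a)$, and let $S'$ have columns $(u_a,v_a')$. If $\mathcal K=\mathcal K_0$, then $DS=D'S'$.

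The matrix $S$ has rank $j$. Otherwise $\mathcal K_0$ would contain a vector $(0,0,v')$ with $v'\ne0$, and $D_2'v'=0$ would contradict the regularity of $D'$. Conditioning on $D'$ and using the regularity of $D$ now gives
$$\mathbb P[\mathcal K=\mathcal K_0,\ D,D'\text{ regular}]\le2^{-njc}.$$
The number of subspaces does not depend on $n$, and $m/n<c$. So (14) is at most $1+2^{-\Omega(n)}$.

Finally, let $u$ be the uniform law on the pairs $(\gamma,s)$. By the Cauchy–Schwarz inequality,
$$\|q-u\|_1^2\le2^{m(n+k_1)}\sum q^2-2\sum q+1\le2^{-\Omega(n)}.$$
Irregular values of $D$ contribute a further mass of $2^{-\Omega(n)}$, which proves the lemma. ∎

## Appendix B: Proof of Lemma 6

For $L=2$ we have $\mu=0$ and $H(\mathbf S)=\bar h$, so the claim holds. Let $L\ge3$, and let $u$ be uniform over the $2^L-2=2^{\mu+1}$ non-constant vectors. Define
$$\varphi(s)\triangleq1-h\Big(\frac{1+s}2\Big)=\sum_{j\ge1}w_js^{2j},\qquad w_j\triangleq\frac1{2j(2j-1)\ln2},$$
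and note that $\sum_jw_j=\varphi(1)=1$. Put $\sigma_l\triangleq2S_l-1$ and $s_l\triangleq\mathbb E[\sigma_l]$. The divergence from $u$ is $\mathbb D(p_{\mathbf S}\|u)=\mu+1-H(\mathbf S)$, so the claim is equivalent to
$$\mathbb D(p_{\mathbf S}\|u)\ge\frac{\mu+2}{2L}\sum_l\varphi(s_l). \tag{15}$$

**Step 1.** Let $\lambda\triangleq2^L/(2^L-2)$. For real $\theta_1,\dots,\theta_L$, write $\Pi\triangleq\prod_l\cosh\theta_l$. By Bernoulli's inequality,
$$\mathbb E_u\big[e^{\sum_l\theta_l\sigma_l}\big]=\lambda\Pi-(\lambda-1)\cosh\Big(\sum_l\theta_l\Big)\le1+\lambda(\Pi-1)\le\Pi^\lambda.$$
The variational formula for divergence, with $\tanh\theta_l=s_l/\lambda$, then gives
$$\mathbb D(p_{\mathbf S}\|u)\ge\frac1{\ln2}\sum_l(\theta_ls_l-\lambda\ln\cosh\theta_l)=\sum_l\lambda\varphi(s_l/\lambda).$$

**Step 2.** For $|s|\le1$, both $\lambda^{1-2j}$ and $s^{2j}$ are nonincreasing in $j$. Chebyshev's sum inequality with weights $w_j$ gives
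$$\lambda\varphi(s/\lambda)\ge\kappa(\lambda)\varphi(s),\qquad\kappa(\lambda)\triangleq\sum_jw_j\lambda^{1-2j}=\lambda\varphi(1/\lambda).$$

**Step 3.** It remains to check that $\kappa(\lambda)\ge(\mu+2)/(2L)$. For $L=3$ we have $\lambda=4/3$ and
$$\kappa(4/3)=\tfrac43\big(1-h(1/8)\big)>0.608>0.598>\frac{2+\log3}6.$$
For $L\ge4$ we have $\lambda\le8/7$. Since $\kappa$ is decreasing,
$$\kappa(\lambda)\ge\tfrac87\big(1-h(1/16)\big)>\frac34>\frac{L+1}{2L}>\frac{\mu+2}{2L}.$$
This proves (15). ∎
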